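# Elo Ratings under Gaussian Matchmaking Can Approximate Arbitrary Smooth Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamilton, Kalenkova and Roughan showed that Elo ratings have a unique equilibrium in every game, transitive or not, when pairs of players are drawn from a fixed connected distribution. This paper shows how badly that conclusion can fail when ratings are used to choose opponents. We consider the rule in which a uniformly random player picks an opponent with Gaussian weight in their rating difference. First, for every window width and every smooth vector field pointing into a cube, we construct a finite game whose mean Elo dynamics reproduces that field, to any given $C^1$ accuracy, on an attracting invariant manifold. The manifold attracts the all-zero initial ratings. Second, we deduce that with sufficiently small decreasing gains the random ratings can trace any prescribed periodic curve forever, to any given accuracy and with high probability. The mean dynamics can also be chaotic, or have any number of stable equilibria. Finally, we show that the intransitivity statistic of Hamilton et al. can be arbitrarily small in these games. The games depend on the target dynamics and have very many players.

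**Keywords:** Elo rating system, matchmaking, intransitivity, invariant manifold, stochastic approximation.

## 1. Introduction

The Elo rating system fits the Bradley–Terry model to a stream of wins and losses. It is used to rank chess players, video game players, learners and language models. The model gives each player a single number, so it cannot describe cyclic advantages such as those in Rock-Paper-Scissors.

Hamilton, Kalenkova and Roughan [12] asked what Elo does when the model is wrong. They showed that if pairs are drawn from a fixed connected selection matrix, then exactly one centred rating vector has zero expected change. They call it the *final Elo score*, and they show that it depends on the selection matrix. They also proposed a statistic $I(A)$ for the amount of intransitivity in a game.

In practice the selection matrix is often not fixed, because ratings are used to arrange close matches. It is suggested in [12] that this feedback can prevent convergence, but no example is given. One might hope that some part of the theory survives. Perhaps the ratings still settle, though at one of several scores. Perhaps they fail to settle only because of noise, or only when the matchmaking is very tight, or only when $I(A)$ is large.

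For a simple Gaussian matchmaking rule, we show that all of these hopes fail. Every win probability in our examples is constant in time, and the failure is present in the mean dynamics, so reducing the gain does not remove it.

Our contributions are as follows. Each holds for every fixed width of the Gaussian window.

- For any smooth vector field pointing into a cube, we construct a game in which the mean ratings of designated players follow a $C^1$ approximation of that field (Theorem 4.1). The cube can have any size. The behaviour is stable and is reached from all-zero ratings.
- We show that with small decreasing gains the random ratings can, with high probability, follow an arbitrary periodic curve forever, up to an arbitrarily small error (Corollary 4.3).
- We obtain games with chaotic mean dynamics, and games in which every ordering of $d$ designated players occurs at a stable final score (Corollary 4.4).
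- We show that $I(A)$ can be made arbitrarily small in all these examples (Section 7).

These are worst-case constructions with very large populations. We make no claim about typical games.

## 2. Background and Related Work

Most of the mathematical theory of Elo uses a fixed distribution of pairs. Aldous [1], Olesker-Taylor and Zanetti [17], and Cortez and Tossounian [7] study convergence and stationary behaviour in that setting. The effect of intransitivity is examined in [3, 12, 20]. Langholf [15] gives a period-two oscillation of batch Elo, caused by a large update step.

Several authors consider selection based on ratings. Bolsinova, Gergely and Brinkhuis [5] observe in simulations that adaptive item selection inflates the variance of ratings. Nozawa [16] determines the order of this variance for a batch matching rule, at fixed gain and with Bradley–Terry outcomes. Jabin and Junca [13] study a kinetic model in which a limited interaction range can split the population into groups. Saha et al. [18] simulate strategic choice of opponents. Our phenomenon is different from variance inflation: by Proposition 3.1, the mean dynamics always converges in a Bradley–Terry game. We know of no earlier proof of persistent oscillation in the mean Elo dynamics.

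Results saying that a class of equations contains arbitrary dynamics go back to Smale's theorem on competing species [19]. Funahashi and Nakamura [9] prove one for recurrent neural networks. The closest in spirit is that of Andrade, Frongillo and Piliouras [2], who approximate arbitrary flows over finite time intervals by replicator dynamics in matrix games.

We borrow two general ideas from this area: approximation by a layer of hidden units, and realisation of a vector field on an attracting slow manifold, as in Vakulenko [21]. The new difficulty is that an Elo game offers only one bounded parameter per pair of players, and every transfer of points is zero-sum. Our passage from mean dynamics to random ratings is a standard stochastic approximation argument [4].

## 3. Mathematical formulation

### 3.1. Terminology

A *game* on $m$ players is a matrix of win probabilities $P_{ij}\in(0,1)$ with $P_{ij}+P_{ji}=1$. Let $\sigma(u)=1/(1+e^{-u})$. The *advantage matrix* is $A=\sigma^{-1}(P)$, taken entrywise. As in [12], put $\operatorname{grad}(v)_{ij}=v_i-v_j$ and $\operatorname{div}(A)=A\mathbf 1/m$. The game is a Bradley–Terry game when $A$ is in the image of $\operatorname{grad}$. The statistic of [12] is

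$$I(A)=\frac{1+\|A-\operatorname{grad}\operatorname{div}A\|_F}{1+\|\operatorname{grad}\operatorname{div}A\|_F},$$

and a game with $I(A)<1$ is called *predominantly transitive*.

Fix a width $h>0$ and let $w(u)=\exp(-u^2/2h^2)$. Under *Gaussian matchmaking*, a player $i$ is chosen uniformly and picks an opponent $j\ne i$ with probability

$$\pi_{ij}(r)=\frac{w(r_i-r_j)}{Z_i(r)},\qquad Z_i(r)=\sum_{j\neq i}w(r_i-r_j),$$

where $r$ is the current rating vector. The selection matrix is therefore $Q_{ij}(r)=(\pi_{ij}+\pi_{ji})/m$.

Ratings start at $r^{(0)}=0$. In match $N$, player $i$ receives $\eta_N(\mathbf 1\{i\text{ wins}\}-\sigma(r_i-r_j))$ points from $j$. The gains $\eta_N>0$ are deterministic. Ratings stay in the hyperplane $\sum_i r_i=0$, and interiors are taken relative to it. On $\mathbb R^d$, $|\cdot|$ is the maximum norm unless stated otherwise.

### 3.2. The Stability Equation

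The expected change of the ratings in match $N$ is $(\eta_N/m)H(r)$, where

$$H_i(r)=m\sum_{j\ne i}Q_{ij}(r)\bigl(P_{ij}-\sigma(r_i-r_j)\bigr).$$

A *final Elo score* is a solution of the stability equation $H(r)=0$. The *Elo flow* is $dr/dt=H(r)$. It describes the ratings in the limit of small gains.

The following standard calculation shows that our examples need both adaptivity and intransitivity.

**Proposition 3.1.** *Suppose either that $Q$ is constant and connected, or that the game is Bradley–Terry and matchmaking is Gaussian. Then every orbit of the Elo flow converges to the same final score.*

*Proof.* Let $r^*$ be the final score of [12] in the first case, and $\operatorname{div}A$ in the second. In both cases, $\sum_jQ_{ij}(r)(P_{ij}-\sigma(r_i^*-r_j^*))=0$ for all $i$ and $r$. Writing $r_{ij}=r_i-r_j$, we get

$$\frac{d}{dt}\,\frac12\|r-r^*\|_2^2=-m\sum_{i<j}Q_{ij}(r)\bigl(\sigma(r_{ij})-\sigma(r^*_{ij})\bigr)(r_{ij}-r^*_{ij}).$$

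This is negative unless $r=r^*$. ∎

From now on matchmaking is Gaussian. Our question is which long-term behaviours are possible in a general game.

## 4. Dependence on the Game

We state the main theorem and derive its consequences first. Its proof occupies Sections 5–7.

A vector field $V$ *points into* $K=[0,L]^d$ if, for $x\in K$, we have $V_i(x)>0$ when $x_i=0$ and $V_i(x)<0$ when $x_i=L$.

**Theorem 4.1.** *Let $h,L,\alpha>0$, and let $V$ be a smooth vector field on $\mathbb R^d$ that points into $K=[0,L]^d$. There are a finite game, numbers $\varepsilon>0$ and $\ell$, and a compact set $\mathcal U$ of rating vectors with the following properties. Write $x(r)=(r_1-\ell,\dots,r_d-\ell)$.*

1. *The Elo flow maps $\mathcal U$ into its interior at every positive time. Also $x(\mathcal U)=K$, and $|\varepsilon^{-1}H_i(r)-V_i(x(r))|\le\alpha$ for all $r\in\mathcal U$ and $i\le d$.*
2. *The orbit of $r=0$ reaches an interior point of $\mathcal U$ with $|x(r)|\le\alpha$.*
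3. *There is a $C^1$ map $\Psi:K\to\mathcal U$, with $x\circ\Psi=\mathrm{id}$, whose image is forward invariant. On that image the flow is $dx/dt=\varepsilon\widetilde V(x)$, where $\|\widetilde V-V\|_{C^1(K)}\le\alpha$. For some $c,C>0$, every orbit in $\mathcal U$ satisfies*
$$\|r(t)-\Psi(x(r(t)))\|\le Ce^{-ct}\,\|r(0)-\Psi(x(r(0)))\|.$$
4. $I(A)\le\alpha$.

Translating the cube along the diagonal only changes $\ell$. A final score still exists in these games, since $\widetilde V$ has a zero in $K$ when $\alpha$ is small, but the ratings need not approach it.

The theorem transfers to the random ratings. Put $\tau_N=(\varepsilon/m)\sum_{N'<N}\eta_{N'}$.

**Proposition 4.2.** *For the game of Theorem 4.1 there is a constant $C$ with the following property. If $\sum_N\eta_N=\infty$, then with probability at least $1-C\sum_N\eta_N^2$ there are $N_0$ and a Lipschitz curve $\tilde x$ on $[\tau_{N_0},\infty)$ such that*

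$$|\tilde x(\tau_{N_0})|\le2\alpha,\qquad |\tilde x'-V(\tilde x)|\le2\alpha\ \text{ a.e.},\qquad |x(r^{(N)})-\tilde x(\tau_N)|\le\alpha\quad(N\ge N_0).$$

*Proof.* Let $W_N=r^{(N)}-\sum_{N'<N}(\eta_{N'}/m)H(r^{(N')})$. This is a martingale with $\mathbb E\|W_N\|_2^2\le2\sum\eta_{N'}^2$. Fix a small $\delta>0$. By Doob's inequality, $\sup_N\|W_N\|_2\le\delta$ with probability at least $1-2\delta^{-2}\sum\eta_N^2$. Take $C=2\delta^{-2}$. We may assume that all $\eta_N\le\delta$, since otherwise the claim is vacuous.

On this event, let $\tilde r$ interpolate $r^{(N)}-W_N$ linearly at the times $\tau_N/\varepsilon$. Within any fixed bounded set, $d\tilde r/dt=H(\tilde r)+O(\delta)$. By Gronwall's inequality and part 2, $\tilde r$ reaches a point of $\mathcal U$ with $|x|\le2\alpha$ at one of these times.

The time-one map sends $\mathcal U$ to a compact subset of its interior. Hence, for small $\delta$, the curve $\tilde r$ is back in $\mathcal U$ after each unit of time, and it stays within $O(\delta)$ of $\mathcal U$ in between. Part 1 now gives the claim for $\tilde x(\tau)=x(\tilde r(\tau/\varepsilon))$. ∎

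**Corollary 4.3.** *Let $h,\alpha>0$ and let $\Gamma:\mathbb R\to\mathbb R^n$ be smooth and $2\pi$-periodic. There are a game with $I(A)\le\alpha$ and constants $\ell,C$ such that, whenever $\sum\eta_N=\infty$, the following holds with probability at least $1-C\sum\eta_N^2$. For some sequence $\omega_N\to\infty$ with $\omega_{N+1}-\omega_N\to0$,*

$$|r_i^{(N)}-\ell-\Gamma_i(\omega_N)|\le\alpha\qquad\text{for all }i\le n\text{ and all large }N.$$

For example, two players can exchange the lead forever, each time by more than any prescribed margin, while the gains tend to zero.

*Proof.* Use coordinates $(x,v)\in\mathbb R^n\times\mathbb R^2$, with the Euclidean norm for $v$. Let $\widehat\Gamma$ be smooth and bounded, with $\widehat\Gamma(v)=\Gamma(\arg v)$ for $|v|\ge1/2$. The field

$$x'=\mu(\widehat\Gamma(v)-x),\qquad v'=(1-|v|^2)v+(-v_2,v_1)$$

points into $[-R,R]^{n+2}$ for $\mu>0$ and $R>2+\sup|\widehat\Gamma|$. Apply Theorem 4.1 and Proposition 4.2 with tolerance $\alpha_1\le\min(\alpha/2,1/12)$.

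Along the resulting curve, $|v|$ stays above $1/2$, and $\omega=\arg v$ satisfies $1/2\le\omega'\le3/2$. Therefore

$$\limsup|x-\Gamma(\omega)|\le\bigl(2\alpha_1+\tfrac32\max|\Gamma'|\bigr)/\mu.$$

This is less than $\alpha/2$ if $\mu$ was chosen large enough. ∎

**Corollary 4.4.** *For every $h$ and $d$, there is a game in which each of the $d!$ orderings of the first $d$ players occurs at an asymptotically stable final score. There is also a game whose Elo flow has an invariant set orbit equivalent to a suspended Smale horseshoe. In both cases $I(A)$ can be arbitrarily small.*

*Proof.* For the first claim, choose $V$ with a hyperbolic sink in each of the $d!$ order regions of the cube. For the second, choose $V$ on $\mathbb R^3$ with a suspended horseshoe inside the cube. Compact hyperbolic invariant sets persist, up to an orbit equivalence close to the identity, under $C^1$-small perturbations [14, §18.2]. Apply this to $\widetilde V$. By the estimate in part 3, a hyperbolic sink of $\widetilde V$ is asymptotically stable for the full flow. ∎

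## 5. Existence of a Suitable Network

Our games have a very large *crowd* of Bradley–Terry players, and a bounded number of *outliers* rated about $D$ above it. An outlier nearly always picks an opponent from the crowd. At rating $D+u$, the chance of picking another outlier grows roughly like $e^{Du/h^2}$. Tiny changes in rating therefore make large changes to the schedule.

There are two kinds of outlier. *Hidden* players stay within $O(1/D)$ of the rating $D$, and they equilibrate quickly. The $d$ *visible* players move slowly through a range of size $L$ just below them. In this section we design the equations that govern the outliers in the limit $D\to\infty$. Section 6 derives those equations from a game.

Translate the cube to $K=[a,-1]^d$, where $a=-1-L$, and put $K^+=[a-\frac12,-\frac12]^d$. Define

$$\varphi_p(u)=w(u)\bigl(p-\sigma(u)\bigr).$$

A *network* consists of a finite set of hidden players $k$, real levels $\beta_k$, probabilities $p_{ik}\in(0,1)$ for $i\le d$, and a skew-symmetric matrix $S$ with $|S_{kl}|<1/2$. Put $\Phi_k(x)=\sum_i\varphi_{p_{ik}}(x_i)$ and

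$$Y_k(x,y)=\beta_k-y_k+\sum_lS_{kl}(e^{y_k}+e^{y_l})-e^{y_k}\Phi_k(x),\qquad X_i(x,y)=\sum_ke^{y_k}\varphi_{p_{ik}}(x_i).$$

The field $Y$ will drive the hidden players, and $X$ will be their effect on the visible players.

**Proposition 5.1.** *For any $\alpha',\theta>0$ there are a network, a number $U$, a weighted maximum norm, a set $\mathcal Y=\{y:y_k\le\bar y_k\text{ for all }k\}$, and a smooth map $y^*:K^+\to\operatorname{int}\mathcal Y$ such that:*

*(a) $Y(x,y^*(x))=0$, and $X_i(x,y^*(x))-2dU\varphi_{1/2}(x_i)$ is within $\alpha'$ of $V_i$ in $C^1(K^+)$.*

*(b) The matrix function $x\mapsto\mathrm{Id}+\partial_yY(x,y^*(x))$ has $C^1$ norm at most $\theta$.*

*(c) On $K^+\times\mathcal Y$, the logarithmic norm of $\partial_yY$ is at most $-1/2$.*

*(d) If $x\in(-\infty,0]^d$, $y\in\mathcal Y$ and $y_k=\bar y_k$, then $Y_k(x,y)\le-1/2$.*

Here the logarithmic norm is the largest value, over all rows, of the diagonal entry plus the weighted sum of the absolute off-diagonal entries.

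We prove the proposition in two parts. Hidden players called *sensors* compute nonlinear functions of $x$. Hidden players called *amplifiers* then feed linear combinations of these functions back to the visible players.

### 5.1. Part 1: Sensors

For $p\in(\frac12,1)^d$, put $\Phi_p(x)=\sum_i\varphi_{p_i}(x_i)$. This is positive on $(-\infty,0]^d$. Let $E(u)$, for $u\ge0$, be the solution of $E=e^{-uE}$. An uncoupled hidden player with level $\log\delta$ and probabilities $p$ has the equilibrium $e^y=\delta E(\delta\Phi_p(x))$.

The function $E$ is analytic, and $uE(u)$ is the Lambert function. Its series [6] gives $E^{(q)}(0)=(-1)^q(q+1)^{q-1}\ne0$ for every $q\ge0$.

**Lemma 5.2.** *There are finitely many sensors $k$, with levels $\log\delta_k$ and probabilities in $(\frac12,1)^d$, and real numbers $c_{ik}$, such that the functions $E_k(x)=\delta_kE(\delta_k\Phi_k(x))$ satisfy*

$$\Bigl\|w(x_i)\sum_kc_{ik}E_k(x)-V_i(x)\Bigr\|_{C^1(K^+)}\le\alpha'/2\qquad(i\le d).$$

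*The sum $\sum_k\delta_k$ can be made as small as we wish.*

*Proof.* The functions $\xi_j=w(x_j)$ are smooth coordinates on $K^+$. So $V_i/w(x_i)$ can be approximated in $C^1$ by a polynomial in $\xi$.

Since $\partial\Phi_p/\partial p_j=\xi_j$, each monomial in $\xi$ of degree $q$ is a $q$th partial derivative in $p$ of $\Phi_p^q/q!$. The span of $\{\Phi_p^q:p\in(\frac12,1)^d\}$ is finite-dimensional, hence closed, so it contains these derivatives. Our polynomials are therefore finite linear combinations of powers $\Phi_p^q$.

Finally, as $\delta\to0$,

$$\delta^{-q}\sum_{j=0}^q(-1)^{q-j}\binom qjE\bigl((j+1)\delta\Phi_p\bigr)\longrightarrow E^{(q)}(0)\,\Phi_p^q\qquad\text{in }C^1(K^+).$$

The number of sensors needed does not depend on $\delta$, so $\sum\delta_k\to0$. ∎

### 5.2. Part 2: Amplifiers

Fix the sensors and the $c_{ik}$, and let $U$ be a large integer. In this subsection $k$ denotes a sensor, $l$ denotes an amplifier, and implicit constants do not depend on $U$.

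For each $i\le d$ and each sign, add a class $(i,\pm)$ of $U^3$ amplifiers. For $l$ in this class, set

$$\beta_l=-2\log U,\qquad S_{lk}=-S_{kl}=\pm\frac{2c_{ik}}U,\qquad p_{il}=\frac12\pm\frac14,\qquad p_{jl}=\frac12\quad(j\ne i).$$

All other entries of $S$ are zero. Each sensor's row of $S$ sums to zero. Write $\langle\cdot\rangle_{i\pm}$ for the average of $e^{y_l-\beta_l}$ over class $(i,\pm)$. Then

$$Y_k=\beta_k-y_k-e^{y_k}\Phi_k-2\sum_ic_{ik}\bigl(\langle\cdot\rangle_{i+}-\langle\cdot\rangle_{i-}\bigr).\tag{1}$$

**Step 2.1. The equilibrium.** Put $\nu=1/U$, and look for a zero of $Y$ with $y_l=\beta_l+\nu\zeta_{i\pm}$ on class $(i,\pm)$. The equations are

$$\begin{aligned}0&=\beta_k-y_k-e^{y_k}\Phi_k-2\sum_ic_{ik}\bigl(e^{\nu\zeta_{i+}}-e^{\nu\zeta_{i-}}\bigr),\\0&=-\zeta_{i\pm}\pm2\sum_kc_{ik}\bigl(e^{y_k}+\nu^2e^{\nu\zeta_{i\pm}}\bigr)-\nu e^{\nu\zeta_{i\pm}}\Phi_l.\end{aligned}$$

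The number of unknowns does not depend on $U$, and the equations are smooth in $\nu$. At $\nu=0$ they have the solution

$$e^{y_k}=E_k(x),\qquad \zeta_{i\pm}=\pm2\sum_kc_{ik}E_k(x).$$

The Jacobian there is triangular, with diagonal entries at most $-1$. For small $\nu$, the implicit function theorem gives a smooth solution within $O(\nu)$ of this one in $C^1(K^+)$. This defines $y^*$.

**Step 2.2. The effect on visible players.** Class $(i,\pm)$ has $\sum_le^{y_l}=U+\zeta_{i\pm}+O(\nu)$. The amplifiers therefore contribute

$$2dU\varphi_{1/2}(x_j)+w(x_j)\sum_kc_{jk}E_k(x)+O(\nu)$$

to $X_j$, in $C^1$. The sensors contribute at most $C_*\sum\delta_k+O(\nu)$ in $C^1$, where $C_*$ depends only on $d$, $h$ and $L$. Choosing $\sum\delta_k$ small and then $U$ large proves (a).

**Step 2.3. Stability.** Set

$$\bar y_k=\beta_k+1+6\sum_i|c_{ik}|,\qquad\bar y_l=\beta_l+1.$$

For large $U$, the map $y^*$ takes values in $\operatorname{int}\mathcal Y$. On $\mathcal Y$ the averages in (1) lie in $(0,e]$. Since $\Phi_k\ge0$, we get $Y_k\le-1$ when $y_k=\bar y_k$. Also $Y_l\le-1+O(1/U)$ when $y_l=\bar y_l$. This proves (d).

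Use the norm $\|v\|=\max(\max_k|v_k|,\sqrt U\max_l|v_l|)$. The entries of $\mathrm{Id}+\partial_yY$ on $K^+\times\mathcal Y$ are as follows.

- The sensor diagonal entries are $-e^{y_k}\Phi_k\le0$.
- The amplifier diagonal entries are $O(U^{-2})$.
- A sensor row has $2dU^3$ further entries $S_{kl}e^{y_l}=O(U^{-3})$.
- An amplifier row has boundedly many further entries $S_{lk}e^{y_k}=O(U^{-1})$.

Apart from the sensor diagonal, this matrix has norm $O(U^{-1/2})$, which proves (c).

Along $y^*$, the same bound holds for the $x$-derivative, because the entries of $\partial_xy^*$ are bounded uniformly in $U$. The sensor diagonal has $C^1$ norm at most $C_*\sum\delta_k+O(\nu)$, after enlarging $C_*$. This proves (b) and completes Proposition 5.1. ∎

## 6. Realisation of the Network by a Game

We use the global centre manifold theorem in the following form. It holds in Banach spaces [11, §6.1; 22], so its constant does not depend on dimension.

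**Theorem 6.1.** *There is an absolute constant $\theta_0\in(0,\frac14)$ with the following property. Let $\mathcal Z$ be a finite-dimensional normed space, and let $B$ be a linear map on it with $\|e^{sB}\|\le e^{-s}$ for $s\ge0$. Let $f,g$ be smooth on $\mathbb R^d\times\mathcal Z$, with bounded second derivatives, and with values and first derivatives of norm at most $\theta_0$. Then the system*

$$x'=f(x,z),\qquad z'=Bz+g(x,z)$$

*has an invariant graph $z=\psi(x)$, where $\psi$ is $C^1$, $\|\psi\|\le\theta_0$ and $\|\partial_x\psi\|\le1$.*

By invariance, $v=z-\psi(x)$ satisfies $\|v'-Bv\|\le2\theta_0\|v\|$ along every solution. Hence $\|v(s)\|\le e^{-s/2}\|v(0)\|$.

### 6.1. The Game

Let $\mathbf a=(a,\dots,a)$ be the lowest corner of $K$, and let $v_0=\frac14\min_iV_i(\mathbf a)>0$. Decrease $\alpha$ so that $\alpha<\min(\frac12,L,v_0)$, so that $V_i\ge3v_0$ within distance $\alpha$ of $\mathbf a$, and so that $|V_i|>\alpha$ on the faces $x_i=a$ and $x_i=-1$ of $K$. We now make four choices, in order.

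1. Take the network of Proposition 5.1, with $\alpha'=\alpha/5$ and $\theta=\theta_0/20$.

2. Take a polynomial $F^\circ(u)$ in $e^{-u}$, without constant term, that is within $\alpha'$ of $-2dU\varphi_{1/2}$ in $C^1[a-\frac12,-\frac12]$. Put
$$C_0=1+2\sum_ke^{\bar y_k},\qquad C_1=C_0+3+\max_{[a-1/2,\,-1/2]}|F^\circ|.$$

3. Take $\gamma>0$ so small that $\tau_*=2\gamma+2\gamma/v_0$ satisfies $C_1\tau_*<\alpha$. Put $\Lambda=C_0+1+1/\gamma$.

4. For an integer $J>\max(1,\deg F^\circ)$, put
$$G(u)=e^{-J(u-a+\gamma/2)},\qquad F=F^\circ+G=\sum_{n=1}^JF_ne^{-nu}.$$
Take $J$ so large that $\|G\|_{C^1[a,-1/2]}\le\alpha'$ and
$$F(u)\ge G(u)/2\ge2\Lambda e^{-u}\qquad\text{for all }u\le a-\gamma.\tag{2}$$

The crowd will exert the force $F$ on each visible player. The term $F^\circ$ cancels the unwanted term in Proposition 5.1(a), and $G$ lifts the visible players to the corner of the cube.

The remaining parameter is $D\to\infty$. From here on, the constants $c,C>0$ and the symbols $O$, $o$ and $\asymp$ may depend on the choices above, but not on $D$. A quantity is *negligible* if it is $O(e^{-cD^2})$. Put

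$$\kappa=D/h^2,\qquad\varepsilon=e^{-D}/\kappa,\qquad\lambda_0=1,\qquad\lambda_1=\dots=\lambda_{J-1}=\kappa^{-1/2},\qquad\lambda_J=\kappa^{-2}.$$

The crowd has classes $n=0,\dots,J$. Class $n$ contains

$$M_n=\left\lceil\frac{\lambda_n}{\varepsilon\,w(D+nh^2)}\right\rceil$$

players $b$, each of strength $\rho_b=-nh^2$. Write $M=M_0$. For large $D$, we have $M_n\ge M\ge e^{D^2/2h^2}$ and $m=e^{O(D^2)}$. A hidden player $k$ has strength $\rho_k=D+\beta_k/\kappa$.

The win probabilities are these.

- Two crowd players, or a crowd player and a hidden player, follow the Bradley–Terry model with strengths $\rho$.
- For hidden $k,l$ and visible $i,j$, we set $P_{kl}=\frac12+S_{kl}$, $P_{ik}=p_{ik}$ and $P_{ij}=\frac12$.
- A visible player loses to a member of class $n$ with probability $q_n$, where $q_0=e^{-2D}$ and
$$\lambda_nq_n=\lambda_{n-1}e^{-D-(n-1)h^2}-\varepsilon F_n\qquad(1\le n\le J).\tag{3}$$

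In (3) we have $\lambda_{n-1}\ge\kappa^{-1/2}$, so $e^{-2D}\le q_n\le2\kappa^2e^{-D}$ for large $D$. The game is therefore well defined.

The flow commutes with adding a constant to all ratings. We may thus start every rating at the crowd's mean strength $\bar\rho\in[-Jh^2,0]$. Use the coordinates

$$x_i=r_i-D,\qquad y_k=\kappa(r_k-D),\qquad\Delta_b=r_b-\rho_b$$

for visible, hidden and crowd players. The offset in Theorem 4.1 is then $\ell=D+a-\bar\rho$.

Put $\operatorname{osc}\Delta=\max\Delta-\min\Delta$. The sum of the ratings is conserved, so as long as the outliers' ratings are $O(D)$,

$$\max_b|\Delta_b|\le\operatorname{osc}\Delta+O(D/M).$$

### 6.2. Part 1: The Expected Change in Ratings

**Lemma 6.2.** *While all outliers have ratings in $[\bar\rho,D+1]$ and $\operatorname{osc}\Delta\le Jh^2+1$, the upper right derivative of $\operatorname{osc}\Delta$ satisfies*

$$\frac{d^+}{dt}\operatorname{osc}\Delta\le-c\operatorname{osc}\Delta+e^{CD}/M.$$

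*Proof.* Crowd ratings lie in a bounded interval. So $Z_b\asymp m$, and $\pi_{bb'}\asymp1/m$ for distinct crowd players. An outlier's Gaussian weights for different crowd players differ by a factor of at most $e^{CD}$. Matches with outliers therefore contribute at most $e^{CD}/M$ to $|H_b|$.

If $b$ maximises $\Delta$, each crowd player $b'$ contributes at most $-(c/m)(\Delta_b-\Delta_{b'})$ to $H_b$. The symmetric bound holds at a minimiser. Subtracting the two bounds gives the claim. ∎

Call a state *settled* if $\operatorname{osc}\Delta\le4M^{-1/2}$, all outliers have rating at least $\bar\rho$, all $x_i\le-\frac12$, and $y\in\mathcal Y$. Put $\Theta(u)=\sum_{n=0}^J\lambda_ne^{-nu}$.

**Lemma 6.3.** *For large $D$, the following hold uniformly over settled states.*

*(a) Matches between outliers contribute at most $C_0\varepsilon$ to $|H_i|$ for visible $i$, and at most $C\varepsilon$ to $|H_k|$ for hidden $k$.*

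*(b) If $x_i\le-3\log\kappa$, the crowd contributes at least $c\kappa\varepsilon e^{-x_i}$ to $H_i$. Otherwise it contributes*

$$\varepsilon\,\frac{F(x_i)+\kappa^{-1}e^{-Jh^2-(J+1)x_i}}{\Theta(x_i)}+o(\varepsilon).\tag{4}$$

*(c) If $g_k:=\rho_k-r_k\ge\kappa^{-1/2}$, then $H_k\asymp e^{-D}(e^{g_k}-1)$.*

*(d) If all hidden ratings are $D+o(1)$, then $\varepsilon^{-1}H_k=Y_k(x,y)+o(1)(1+|y_k|)$.*

*(e) For $x\in K^+$ and bounded $y$,*

$$\varepsilon^{-1}H_i=F(x_i)+X_i(x,y)+o(1),\qquad\varepsilon^{-1}H_k=Y_k(x,y)+o(1),$$

*and $M^{1/2}\bigl(H_b-(\mathcal L\Delta)_b\bigr)$ is negligible. Here $\mathcal L$ is a Markov generator on the crowd, with all off-diagonal rates at least $c/m$. These three estimates hold in $C^1$ with respect to $x$, $y$ and $M^{1/2}\Delta$ modulo constants, using the norm $\operatorname{osc}$ for the last variable.*

*Proof.* **Step 1.1. Negligible terms.** For every player $j$, we have $\sum_{j'}(\pi_{jj'}+\pi_{j'j})=O(1)$. In directions of maximum norm one, the first and second derivatives of $\log\pi_{jj'}$ are $O(D)$ and $O(D^2)$. So the first two derivatives of $H$ are $O(D^2)$ in the maximum norm, regardless of $m$.

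When estimating an outlier's drift, we may therefore set $\Delta=0$. We may also ignore the rounding of $M_n$, which has relative size at most $2/M$. For an outlier rated above $D/2$, we may ignore the matches that crowd players initiate, since each has a negligible Gaussian weight. All these errors are negligible in $C^1$.

**Step 1.2. Matches between outliers.** For an outlier at $D+u$, class $n$ has total Gaussian weight

$$M_nw(D+u+nh^2)=\varepsilon^{-1}e^{-\kappa u}w(u)\,\lambda_ne^{-nu}.\tag{5}$$

Class $0$ alone gives $Z_k\ge(1-o(1))\varepsilon^{-1}e^{-\bar y_k}$ for hidden $k$, and $Z_i\ge c\varepsilon^{-1}e^{\kappa/2}$ for visible $i$. Thus, for any other outlier $j$,

$$\pi_{kj}\le2\varepsilon e^{\bar y_k},\qquad\pi_{ij}=O(\varepsilon e^{-\kappa/2}).$$

This proves (a). It also shows that each outlier picks the crowd with probability $1-O(\varepsilon)$.

**Step 1.3. A visible player against the crowd.** Put $u=x_i$. The expected gain against class $n$ is $\sigma(-D-u-nh^2)-q_n$. If $u\le-3\log\kappa$, this is at least $ce^{-D-u}=c\kappa\varepsilon e^{-u}$ for every $n$.

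Otherwise it equals $e^{-D-u-nh^2}-q_n+O(\kappa^6e^{-2D})$. By (5), class $n$ receives the fraction $\lambda_ne^{-nu}/\Theta(u)$ of the player's picks from the crowd. By (3),

$$\sum_{n=0}^J\lambda_ne^{-nu}\bigl(e^{-D-u-nh^2}-q_n\bigr)=\varepsilon F(u)+\varepsilon\kappa^{-1}e^{-Jh^2-(J+1)u}-q_0.$$

This proves (b).

**Step 1.4. A hidden player.** The expected gain against a crowd player $b$ is

$$\int_{r_k}^{\rho_k}\sigma'(u-\rho_b)\,du.$$

For $g_k>0$, this is of order $e^{-D}(e^{g_k}-1)$. Since $\varepsilon=o(e^{-D}\kappa^{-1/2})$, part (a) gives (c).

Now suppose that all hidden ratings are $D+o(1)$. Class $0$ then receives all but $o(1)$ of the picks of $k$, and the integral shows that the crowd contributes $\varepsilon(\beta_k-y_k)(1+o(1))$. By (5), for any other outlier $j$,

$$\pi_{kj}=\varepsilon e^{y_k}w(r_k-r_j)(1+o(1)).\tag{6}$$

Hence a hidden player $l$ contributes $\varepsilon S_{kl}(e^{y_k}+e^{y_l})+o(\varepsilon)$ to $H_k$. A visible player $i$ contributes $-\varepsilon e^{y_k}\varphi_{p_{ik}}(x_i)+o(\varepsilon)$ to $H_k$, and the opposite amount is added to $H_i$. This proves (d).

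**Step 1.5. Derivatives.** On bounded intervals, $\Theta\to1$ in $C^1$. So (4), (6) and the integral formula hold in $C^1$ for $x\in K^+$ and bounded $y$. Differentiating the terms $\pi_{ij}=O(\varepsilon e^{-\kappa/2})$ costs only a factor $O(\kappa)$. This gives the first two estimates in (e).

For a crowd player, deleting all the outliers changes $H_b$ by $O(e^{CD}/M)$ in $C^1$. The remaining drift vanishes at $\Delta=0$, is invariant under adding constants, and has bounded second derivatives. Its linearisation $\mathcal L$ has rates $(\pi_{bb'}+\pi_{b'b})\sigma'(\rho_b-\rho_{b'})\ge c/m$. Since $\operatorname{osc}\Delta\le4M^{-1/2}$, Taylor's theorem gives the last estimate. ∎

### 6.3. Part 2: The Invariant Manifold

We use the fast time $s=e^{-D}t$ and the slow time $\tau=\varepsilon t=s/\kappa$. For a small fixed $\varsigma>0$, put

$$z=(z^1,z^2),\qquad z^1=\frac{y-y^*(x)}\varsigma,\qquad z^2=M^{1/2}\Delta\ \text{ modulo constants}.$$

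Let $\|z\|=\max(\|z^1\|,\operatorname{osc}z^2)$. By conservation of the sum of ratings, $(x,z)$ determines $r$. For small $\varsigma$ and large $D$, all states in $K^+\times\{\|z\|\le4\}$ are settled. On this set, Lemma 6.3(e) gives, in $C^1$,

$$\frac{dx}{ds}=O(\kappa^{-1}),\qquad\frac{dz^1}{ds}=\varsigma^{-1}Y(x,y^*(x)+\varsigma z^1)+o(1),\qquad\frac{dz^2}{ds}=e^D\mathcal Lz^2+o(1).$$

The lower bound on the rates of $\mathcal L$ gives $\operatorname{osc}(e^{t\mathcal L}v)\le e^{-ct}\operatorname{osc}v$. So $B=\operatorname{diag}(-\mathrm{Id},e^D\mathcal L)$ satisfies $\|e^{sB}\|\le e^{-s}$ for large $D$. By Proposition 5.1(b), the remaining terms have $C^1$ norm at most $5\theta+O(\varsigma)+o(1)$.

We extend these terms to the whole space by truncating coordinates smoothly. Truncate $x$ into $K^+$, leaving $K$ fixed. Apply a smooth $1$-Lipschitz function with values in $[-2,2]$, equal to the identity on $[-1,1]$, to the weighted coordinates of $z^1$ and to the differences $z^2_b-z^2_{b_0}$, for a fixed crowd player $b_0$. This at most doubles the $C^1$ bound. It changes nothing on

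$$\mathcal U=\{x\in K,\ \|z\|\le1\}.$$

Theorem 6.1 now applies for small $\varsigma$ and large $D$. It gives the graph $\Psi(x)=(x,\psi(x))$ and the exponential attraction.

On $\mathcal U$, Lemma 6.3(e) and Proposition 5.1(a) show that

$$\bigl\|\varepsilon^{-1}H_i-V_i(x)\bigr\|_{C^1}\le3\alpha'+O(\varsigma)+o(1).$$

The three terms $\alpha'$ come from the network, from $F^\circ$, and from $G$. The derivative in $z$ is $O(\varsigma)+o(1)$, and $\|\partial_x\psi\|\le1$. So both error bounds in parts 1 and 3 of Theorem 4.1 hold once $\varsigma$ is small and $D$ is large.

It follows that the flow points strictly inward on the faces of $K$. Also $d^+\|z\|/ds\le-\|z\|+\theta_0$ on $\mathcal U$. Hence $\mathcal U$ is mapped into its interior, and parts 1 and 3 are proved.

### 6.4. Part 3: The Orbit of the Initial Ratings

**Step 3.1. The crowd settles.** Initially $\operatorname{osc}\Delta=Jh^2$. While all outliers lie in $[\bar\rho,D/2]$, Lemma 6.2 applies. Each outlier $j$ then has $Z_j\ge Mw(D/2+C)$, so matches between outliers are negligible.

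An outlier beats the crowd with probability $1-o(1)$, so its drift is positive at rating $\bar\rho$. Its drift is also at most $Ce^{-r_j}$ plus a negligible term. Thus all outliers stay in $[\bar\rho,O(\log D)]$ for $t\le D^3$.

At time $D^3$, Lemma 6.2 gives $\operatorname{osc}\Delta\le e^{CD}/M$, after enlarging $C$. This bound persists while the outliers stay in $[\bar\rho,D+1]$. The state is now settled, and we restart the clocks $s$ and $\tau$ at zero.

**Step 3.2. The state stays settled until $\tau=\tau_*$.** We check that none of the defining inequalities can be the first to fail. The bound on $\operatorname{osc}\Delta$ was just treated. By Lemma 6.3(a)–(c), no outlier can fall below $\bar\rho$.

By Lemma 6.3(a) and (b), $dx_i/d\tau\le C_1$ whenever $x_i\in[a,-\frac12]$. Hence

$$x_i\le a+C_1\tau<a+\alpha<-1\qquad(0\le\tau\le\tau_*).\tag{7}$$

For a hidden player with $g_k\ge\kappa^{-1/2}$, Lemma 6.3(c) gives

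$$-C(e^{g_k}-1)\le\frac{dg_k}{ds}\le-c(e^{g_k}-1).$$

Initially $g_k>1$. The left inequality shows that $g_k\ge\kappa^{-1/2}$ up to a time $s_0=c'\log\kappa$, for some $c'>0$. Until then, $y_k\le\beta_k-\sqrt\kappa<\bar y_k$.

Since $e^g-1\ge g^2/2$, the right inequality shows that $g_k\le\max(\kappa^{-1/2},C/s)$. From time $s_0$ onward, all hidden ratings are therefore $D+O(1/\log\kappa)$, and Lemma 6.3(d) applies. By Proposition 5.1(d), no $y_k$ can cross $\bar y_k$.

**Step 3.3. The visible players reach the corner.** For $u\le a-\gamma$ and large $D$,

$$F(u)+\kappa^{-1}e^{-Jh^2-(J+1)u}\ge\Lambda e^{-u}\Theta(u).$$

To see this, use (2) to bound $F$ below by $G/4+G/4$. The first copy dominates the term $n=0$ on the right. The second dominates the terms $0<n<J$, which carry the factor $\kappa^{-1/2}$. The other summand on the left dominates the term $n=J$, which carries the factor $\kappa^{-2}$.

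By Lemma 6.3(a) and (b), whenever $x_i\le a-\gamma$,

$$\frac{dx_i}{d\tau}\ge\Lambda e^{-x_i}-C_0-1\ge\frac{e^{-x_i}}\gamma.$$

So $e^{x_i}$ grows at rate at least $1/\gamma$ in this range, and $x_i\ge a-\gamma$ for $\gamma\le\tau\le\tau_*$. Together with (7), this puts $x$ in $K^+$, within $\alpha$ of $\mathbf a$, throughout that interval.

**Step 3.4. The hidden players equilibrate.** For large $D$ we have $s_0/\kappa<\gamma$. On $\gamma\le\tau\le\tau_*$, Lemma 6.3(d) therefore applies, and $dx/ds=O(1/\kappa)$. Since $\mathcal Y$ is convex, Proposition 5.1(c) gives

$$\frac{d^+}{ds}\|y-y^*(x)\|\le-\frac14\|y-y^*(x)\|+o(1).$$

The distance is $O(\kappa)$ at $\tau=\gamma$, and the interval $\gamma\le\tau\le2\gamma$ has length $\gamma\kappa$ in fast time. Hence $y-y^*(x)=o(1)$ for $2\gamma\le\tau\le\tau_*$.

On this last interval, Lemma 6.3(e) and $G\ge0$ give

$$\frac{dx_i}{d\tau}\ge V_i(x)-2\alpha'-o(1)\ge v_0.$$

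At $\tau_*$ we therefore have $a+\gamma\le x_i<a+\alpha$ for all $i$, and $\|z\|=o(1)$. This is an interior point of $\mathcal U$, which proves part 2 of Theorem 4.1.

## 7. The Measurement of Intransitivity

It remains to prove part 4. Extend $\rho$ to the visible players by $\rho_i=D$. The matrix $A-\operatorname{grad}\rho$ vanishes on pairs of crowd players. It has $O(m)$ other entries, each of size $O(D)$. So

$$\|A-\operatorname{grad}\rho\|_F=O(D\sqrt m).$$

The matrix $T=\operatorname{grad}\operatorname{div}A$ is the orthogonal projection of $A$ onto the image of $\operatorname{grad}$ [10]. Both $\|A-T\|_F$ and $\|T-\operatorname{grad}\rho\|_F$ are therefore $O(D\sqrt m)$.

Pairs consisting of one player from class $0$ and one from another class give $\|\operatorname{grad}\rho\|_F\ge c\sqrt{Mm}$. It follows that

$$I(A)=O(D/\sqrt M)\longrightarrow0.$$

This completes the proof of Theorem 4.1. ∎

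The games are thus predominantly transitive by an arbitrarily wide margin. Removing an arbitrarily small fraction of the players leaves an exact Bradley–Terry game. No positive threshold on $I(A)$ can guarantee either uniqueness or convergence under Gaussian matchmaking.

## 8. Conclusion

With a fixed connected schedule, the mean Elo dynamics converges to one final score in every game. With Gaussian matchmaking of any width, it can approximate any smooth flow pointing into a cube. The fixed schedule in the theorem of [12] therefore cannot be dropped, even for games that are almost transitive according to $I(A)$.

Our proof uses the Gaussian shape of the window, the normalisation of each player's choice of opponent, and a population of size $e^{\Theta(D^2)}$ for a large parameter $D$. It does not treat other matchmaking rules. Open questions include how few players suffice for persistent oscillation at a given width, and whether such oscillation occurs in games that have not been designed for it.

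## References

[1] D. Aldous. Elo ratings and the sports model: a neglected topic in applied probability? *Statist. Sci.* 32 (2017), 616–629.

[2] G. P. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT* (2021). arXiv:2103.03405.

[3] D. Balduzzi, K. Tuyls, J. Perolat and T. Graepel. Re-evaluating evaluation. *NeurIPS* (2018).

[4] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Springer (1999), 1–68.

[5] M. Bolsinova, B. Gergely and M. J. S. Brinkhuis. Keeping Elo alive: evaluating and improving measurement properties of learning systems based on Elo ratings. *Br. J. Math. Stat. Psychol.*

[6] R. M. Corless, G. H. Gonnet, D. E. G. Hare, D. J. Jeffrey and D. E. Knuth. On the Lambert W function. *Adv. Comput. Math.* 5 (1996), 329–359.

[7] R. Cortez and H. Tossounian. Convergence and stationary distribution of Elo rating systems. *Ann. Appl. Probab.* 36 (2026), 3395–3418.

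[8] A. E. Elo. *The Rating of Chessplayers, Past and Present.* Arco (1978).

[9] K. Funahashi and Y. Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks* 6 (1993), 801–806.

[10] X. Jiang, L.-H. Lim, Y. Yao and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Math. Program.* 127 (2011), 203–244.

[11] D. Henry. *Geometric Theory of Semilinear Parabolic Equations.* Lecture Notes in Mathematics 840, Springer (1981).

[12] A. H. Hamilton, A. Kalenkova and M. Roughan. Elo ratings in the presence of intransitivity. arXiv:2412.14427 (2024). See also: The impact of intransitivity on the Elo rating system, *PLOS ONE* 20(12) (2025).

[13] P.-E. Jabin and S. Junca. A continuous model for ratings. *SIAM J. Appl. Math.* 75 (2015), 420–442.

[14] A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems.* Cambridge University Press (1995).

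[15] F. Langholf. The self-justifying Elo rating system. arXiv:1801.05002 (2018).

[16] W. Nozawa. Variance scaling of Elo ratings under rating-based matching. arXiv:2612.36369 (2026).

[17] S. Olesker-Taylor and L. Zanetti. An analysis of Elo rating systems via Markov chains. arXiv:2406.05869 (2024).

[18] S. Saha, S. Choudhury, V. B. Pathak and D. Bhat. How opponent selection shapes the skill-rating relationship of players in competitive games. arXiv:2612.36952 (2026).

[19] S. Smale. On the differential equations of species in competition. *J. Math. Biol.* 3 (1976), 5–7.

[20] S. Tang, Y. Wang and C. Jin. Is Elo rating reliable? A study under model misspecification. arXiv:2502.10985 (2025).

[21] S. A. Vakulenko. Dissipative systems generating any structurally stable chaos. *Adv. Differential Equations* 5 (2000), 1139–1178.

[22] A. Vanderbauwhede and S. A. van Gils. Center manifolds and contractions on a scale of Banach spaces. *J. Funct. Anal.* 72 (1987), 209–224.
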